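\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}{\frac{1}{m}\sum_{i=1}^{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Convergence of Reweighted Wirtinger Flow\\ Via a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval (PR) asks for a signal given only the intensities of its linear measurements. Yuan and Wang's theorem states that their reweighted Wirtinger flow (RWF) converges geometrically once all residuals are below $0.1$, so that the weights lie between $1$ and $\frac{10}{9}$. We give a short, self-contained proof for real and complex Gaussian measurements. The residual and the gradient are expressed through one bilinear form. Their factorization gives a difference of two squares, and the larger square controls both the progress of a step and the size of the gradient. This replaces the usual local curvature and local smoothness conditions. The proof holds uniformly over the weights and needs no assumption on the earlier iterates.\\
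\textbf{keywords}:~~Phase retrieval~~Wirtinger flow~~Reweighting~~Geometric convergence
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
An optical detector measures how intense a wave is, but not its phase. In the absence of noise, reconstructing the wave leads to the PR problem of solving
\begin{equation}
y_i=|\ba_i^*\bx|^2,\qquad i=1,\dots,m,
\end{equation}
for $\bx\in\F^n$, where $\F$ is $\mathbb{R}$ or $\mathbb{C}$ and the vectors $\ba_i\in\F^n$ are known. At best, the data determine $\bx$ up to a scalar of modulus one. Throughout, $\bx$ is fixed and the $\ba_i$ are independent standard Gaussian vectors: $\mathcal{N}(\mathbf{0},\bI)$ in the real case and $\mathcal{N}(\mathbf{0},\bI/2)+j\mathcal{N}(\mathbf{0},\bI/2)$ in the complex case.

\subsection{Prior art}
Cand\`es, Li and Soltanolkotabi \cite{CLS} introduced Wirtinger flow (WF), which is gradient descent on a quartic loss from a spectral initialization. They proved geometric convergence for $m\geq c_0n\log n$ and stepsizes of order $1/n$. Their proof expands the gradient in powers of the error $\bh$. It then establishes a local curvature condition and a local smoothness condition, linked by an auxiliary term $\frac{1}{10m}\sum_i|\ba_i^*\bh|^4$. This scheme is still in use; see for example \cite{LGW}.

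Yuan and Wang \cite{YW} proposed RWF and carried the weights through the same scheme, quoting the concentration lemmas of \cite{CLS}. Their argument leaves three points open. It takes expectations as if the weights were constants, although they depend on the $\ba_i$. It assumes that the current iterate is at least as close to $\bx$ as the initialization. Finally, its constants give the factor $1-\mu/4$ for the squared distance, while the theorem asserts this factor for the distance itself.

Other routes are known for unweighted WF. For real signals one can use local strong convexity \cite{WSW,CLC}, but for complex signals the minimizers form a circle and the loss is not convex near them. Sun, Qu and Wright \cite{SQW} prove a restricted strong convexity as part of a global analysis with $m\geq Cn\log^3n$. Ma et al.\ \cite{MWCC} obtain larger steps in the real case by a leave-one-out analysis of the trajectory. Yonel and Yazici \cite{YY} give a deterministic theory, whose hypothesis bounds $\frac1m\sum_i|\ba_i^*\bu|^4$ by a constant for all unit $\bu$. For Gaussian vectors this forces $m$ to be at least of order $n^2$, as $\bu=\ba_1/\|\ba_1\|$ shows.

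\subsection{Proof in this paper}
We leave the gradient in factored form. With $B_i(\bu,\bv)=\re(\bu^*\ba_i\ba_i^*\bv)$ and $\bh=\bz-\bx$, the $i$th measurement contributes its weight times
\[
B_i(\bz+\bx,\bh)\,B_i(\bz,\bh)=B_i(\bz+\tfrac12\bx,\bh)^2-B_i(\tfrac12\bx,\bh)^2
\]
to the correlation between the gradient and the error. The weights can therefore be removed term by term, before any probability is used. On average the first square dominates the second, and one Cauchy--Schwarz inequality shows that it bounds the gradient too. There is no Hessian, no auxiliary quartic term, and no optimization over the length and direction of $\bh$. What remains is three norm estimates for the forms $B_i$, which we prove from Markov's inequality and nets.

Several ingredients come from earlier work. Completing a square and using one-sided concentration is an idea of \cite{CLS}, where a different square is formed and the quartic term is left over. The analysis of the spectral initialization is also theirs. Factoring the residual through $\bz+\bx$ and $\bz-\bx$ is standard in stability theory \cite{EM}. Estimates like those in Lemma~\ref{lem:random} appear in \cite[Section 7]{CLS} and \cite[Lemmas 6.3 and 6.4]{SQW}, and we prove them by standard methods. McRae \cite{McRae} similarly pairs a lower isometry bound with an upper bound at the true signal, in order to study second-order critical points. Our contribution is the direct passage from such estimates to the weighted theorem, in Lemma~\ref{lem:step}. No result of these papers is assumed.

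Section 2 recalls RWF and states the theorem, and Section 3 concludes. All proofs are in the Appendix.

Vectors and matrices are written in bold, $(\cdot)^*$ is the adjoint, and $j^2=-1$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $c$ for positive absolute constants. To treat both fields together, we set $\kappa=2$ if $\F=\mathbb{R}$ and $\kappa=1$ if $\F=\mathbb{C}$.

\section{Reweighted Wirtinger Flow}
\subsection{Algorithm of RWF}
Let $r_i(\bz)=|\ba_i^*\bz|^2-y_i$. For given weights $\omega_i$, the loss and its Wirtinger gradient, normalized as in \cite{YW}, are
\begin{equation}
f(\bz)=\frac{1}{2m}\sum_{i=1}^m\omega_i\,r_i(\bz)^2,\qquad
\nabla f(\bz)=\avg\omega_i\,r_i(\bz)\,\ba_i\ba_i^*\bz .
\end{equation}
RWF starts at a leading eigenvector $\bz_0$ of $\bY$ with length $\lambda$, where
\begin{equation}
\bY=\avg y_i\ba_i\ba_i^*,\qquad \lambda^2=n\,\frac{\sum_iy_i}{\sum_i\|\ba_i\|^2}.
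\end{equation}
At the outer iterate $\bz_k$ it fixes the weights $\omega_i=1/(|r_i(\bz_k)|+0.9)$ and runs
\begin{equation}\label{eq:gd}
\bz_k^0=\bz_k,\qquad \bz_k^{t}=\bz_k^{t-1}-\mu\nabla f(\bz_k^{t-1}),\qquad t=1,2,\dots.
\end{equation}
The last inner iterate becomes $\bz_{k+1}$. The weights satisfy $1\leq\omega_i\leq\frac{10}{9}$ whenever they are computed at a point of
\[
E=\Big\{\bz\in\F^n:\ \max_{i}|r_i(\bz)|<0.1\Big\}.
\]
These bounds are all that we use about the weights.

\subsection{Convergence of RWF}
The error is measured by $\dist(\bz,\bx)=\min\{\|\bz-\sigma\bx\|:\sigma\in\F,\ |\sigma|=1\}$. Put
\begin{equation}
B_i(\bu,\bv)=\re(\bu^*\ba_i\ba_i^*\bv),\qquad
N(\bu,\bv)=\Big(\avg B_i(\bu,\bv)^2\Big)^{1/2}.
\end{equation}
Each $B_i$ is symmetric and bilinear over $\mathbb{R}$, so $N$ is a real seminorm in each argument. The first lemma contains all the probability, and the second is deterministic.

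\begin{lemma}\label{lem:random}
There is an absolute constant $c_0$ with the following property. Let $n\geq2$, $\|\bx\|=1$ and $m\geq c_0n\log n$. With probability at least $1-m^{-2}$, we have $\dist(\bz_0,\bx)\leq\frac18$ and, for all $\bu,\bv\in\F^n$,
\begin{align}
N(\bu,\bv)&\geq0.7\sqrt{\kappa}\,\|\bu\|\|\bv\|\quad\text{if }\bu^*\bv\text{ is real},\tag{A}\label{A}\\
N(\bx,\bv)&\leq1.42\sqrt{\kappa}\,\|\bv\|,\tag{B}\label{B}\\
N(\bu,\bv)&\leq2\sqrt{n}\,\|\bu\|\|\bv\|.\tag{C}\label{C}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:step}
Suppose that $\|\bx\|=1$ and that \eqref{A}, \eqref{B} and \eqref{C} hold.
\begin{enumerate}
\item[(i)] If $\dist(\bz,\bx)\leq\frac18$, all weights lie in $[1,\frac{10}{9}]$ and $0<\mu\leq\frac{1}{200n}$, then
\[
\dist^2(\bz-\mu\nabla f(\bz),\bx)\leq(1-0.57\mu)\dist^2(\bz,\bx).
\]
\item[(ii)] Every $\bz\in E$ satisfies $\dist(\bz,\bx)\leq\frac18$.
\end{enumerate}
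\end{lemma}

\begin{theorem}\label{thm}
Let $n\geq2$, $\|\bx\|=1$ and $m\geq c_0n\log n$. With probability at least $1-m^{-2}$, the following holds simultaneously for all stepsizes $0<\mu\leq\frac{1}{200n}$, all weights in $[1,\frac{10}{9}]$ and all $\bz_k\in\F^n$. If $\bz_k\in E$, or if $\dist(\bz_k,\bx)\leq\frac18\|\bx\|$, then the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:rate}
\dist(\bz_k^t,\bx)\leq\frac18\Big(1-\frac{\mu}{4}\Big)^{t}\|\bx\|\qquad\text{for all }t\geq0.
\end{equation}
On the same event, $\dist(\bz_0,\bx)\leq\frac18\|\bx\|$.
\end{theorem}

This contains Theorem 1 of \cite{YW}, with $c_1=1/200$. That theorem has the exponent $t-1$ and allows a failure probability larger than $8/n^2$, which exceeds $m^{-2}$. Its sample size comes from Lemma 1 of \cite{YW}, and the normalization $\|\bx\|=1$ is implicit in its proof. Since our event does not depend on the weights, they may be arbitrary functions of the data. Taking $\omega_i=1$ and starting at $\bz_0$ gives the convergence of WF.

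For fixed weights, $\nabla f$ is homogeneous of degree three in $(\bz,\bx)$. For a general $\bx\neq\mathbf{0}$ the step must therefore be scaled, as it is in \cite{CLS}. Theorem~\ref{thm} then holds with the step $\mu/\|\bx\|^2$ and the threshold $0.1\|\bx\|^2$ in $E$. The threshold plays no role under the assumption $\dist(\bz_k,\bx)\leq\dist(\bz_0,\bx)$ made in \cite{YW}, because the second alternative of the theorem then applies.

\section{Conclusion}
The local convergence of RWF follows from one algebraic identity and three norm estimates that do not involve the weights. The lower estimate also shows that small residuals place an iterate inside the basin of convergence. Like the theorem of \cite{YW}, the result is local: it does not say when the outer iteration first enters $E$.

\section{Appendix}
\subsection{Preliminaries}
The following standard facts are needed only for Lemma~\ref{lem:random}. Let $\ba$ be a standard Gaussian vector in $\F^n$, and fix $\delta=10^{-3}$.

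\emph{Moments.} Let $\bu,\bv$ be unit vectors and $\alpha=\bu^*\bv$. By unitary invariance, $\zeta=\bu^*\ba\ba^*\bv$ has the law of $\alpha|g_1|^2+\sqrt{1-|\alpha|^2}\,g_1\bar g_2$, where $g_1,g_2$ are independent standard Gaussians in $\F$. Since $\E|g_1|^4=1+\kappa$, we get $\E|\zeta|^2=1+\kappa|\alpha|^2$. In the complex case, moreover, $\E\zeta^2=2\alpha^2$ and $2(\re\zeta)^2=|\zeta|^2+\re(\zeta^2)$. Hence, over either field,
\begin{equation}\label{eq:mom}
\E\big[|\ba^*\bu|^2\ba\ba^*\big]=\bI+\kappa\bu\bu^*,\qquad
\E(\re\zeta)^2\geq\frac{\kappa}{2}\quad\text{if }\bu^*\bv\text{ is real}.
\end{equation}
Also $\E e^{|\ba^*\bu|^2/4}\leq2$, the exact value being $\sqrt2$ or $\frac43$. By convexity, $\E e^{\|\ba\|^2/(4n)}\leq2$.

\emph{Tails.} Let $\bar X$ be the average of $m$ independent copies of $X\geq0$, and let $\tau,\theta>0$. Apply Markov's inequality to $e^{\mp\theta m\bar X}$ and use $e^s\leq1+s+\frac12s^2e^{\max(s,0)}$. With the choice $\theta=\tau/\E X^2$ for the lower tail, this gives
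\begin{align}
\PP(\bar X\leq\E X-\tau)&\leq\exp\big(-m\tau^2/(2\E X^2)\big),\label{eq:low}\\
\PP(\bar X\geq\E X+\tau)&\leq\exp\big(-m\theta\tau+\tfrac12m\theta^2\,\E[X^2e^{\theta X}]\big).\label{eq:up}
\end{align}

\emph{Nets} (see \cite[Lemmas 5.2 and 5.4]{V}). By comparing volumes, any subset of the unit ball of a $d$-dimensional real normed space contains an $\epsilon$-net of itself with at most $(1+2/\epsilon)^d$ points. If $\bM$ is Hermitian, then $\|\bM\|\leq2\max_{\bv}|\bv^*\bM\bv|$, where $\bv$ ranges over a $\frac14$-net of the unit sphere.

\subsection{Proof of the Contraction and of the Theorem}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
If $|\sigma|=1$, then $r_i(\sigma\bz)=r_i(\bz)$ and $\nabla f(\sigma\bz)=\sigma\nabla f(\bz)$. So we may assume $\bx^*\bz\geq0$. Then $\bh=\bz-\bx$ has norm $\dist(\bz,\bx)$, and \eqref{A} applies to any two real linear combinations of $\bx$ and $\bz$. By bilinearity,
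\begin{equation}\label{eq:factor}
r_i(\bz)=B_i(\bz+\bx,\bh),\qquad
\re(\bv^*\nabla f(\bz))=\avg\omega_i\,B_i(\bz+\bx,\bh)\,B_i(\bz,\bv).
\end{equation}

(i) Let $p_i=B_i(\bz+\frac12\bx,\bh)$ and $q_i=B_i(\frac12\bx,\bh)$, so that
\[
B_i(\bz+\bx,\bh)=p_i+q_i,\qquad B_i(\bz,\bh)=p_i-q_i.
\]
Their root mean squares are $P=N(\bz+\frac12\bx,\bh)$ and $Q=N(\frac12\bx,\bh)$. Since $\|\bz+\frac12\bx\|\geq\frac32-\frac18$, estimates \eqref{A} and \eqref{B} give
\[
P\geq0.96\sqrt\kappa\,\|\bh\|,\qquad Q\leq0.71\sqrt\kappa\,\|\bh\|\leq\tfrac34P.
\]
Taking $\bv=\bh$ in \eqref{eq:factor},
\[
\re(\bh^*\nabla f(\bz))=\avg\omega_i(p_i^2-q_i^2)\geq P^2-\tfrac{10}{9}Q^2\geq\tfrac38P^2.
\]
Maximizing \eqref{eq:factor} over unit $\bv$ instead, and using Cauchy--Schwarz, \eqref{C} and $\|\bz\|\leq\frac98$,
\[
\|\nabla f(\bz)\|\leq\tfrac{10}{9}(P+Q)\cdot2\sqrt n\,\|\bz\|\leq5\sqrt n\,P.
\]
Therefore
\[
\|\bh-\mu\nabla f(\bz)\|^2\leq\|\bh\|^2-\mu\big(\tfrac34-25n\mu\big)P^2
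\leq\|\bh\|^2-\tfrac58\mu P^2\leq(1-0.57\mu)\|\bh\|^2.
\]
The left side is at least $\dist^2(\bz-\mu\nabla f(\bz),\bx)$.

(ii) For $\bz\in E$, \eqref{eq:factor} and \eqref{A} give $0.1>N(\bz+\bx,\bh)\geq0.7\|\bz+\bx\|\|\bh\|$. As $\bx^*\bz\geq0$, we have $\|\bz+\bx\|\geq1$, so $\|\bh\|<\frac17$. Then $\|\bz+\bx\|=\|2\bx+\bh\|>\frac{13}{7}$, and the same inequality gives $\|\bh\|<\frac1{13}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Work on the event of Lemma~\ref{lem:random}. By Lemma~\ref{lem:step}(ii), either hypothesis gives $\dist(\bz_k,\bx)\leq\frac18$. Since $1-0.57\mu\leq(1-\mu/4)^2$, Lemma~\ref{lem:step}(i) and induction on $t$ give \eqref{eq:rate}.
\end{proof}

\subsection{Proof of the Upper Bounds and the Initialization}
It remains to prove Lemma~\ref{lem:random}. Everything in it except \eqref{A} comes from one estimate.

\begin{lemma}\label{lem:cov}
Let $W=W(\ba)\geq0$ be a fixed function with $\E e^{W/4}\leq2$. If $n\geq2$ and $m\geq c_0n\log n$, then with probability at least $1-3m^{-3}$,
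\[
\Big\|\avg W(\ba_i)\ba_i\ba_i^*-\E[W\ba\ba^*]\Big\|\leq\delta.
\]
\end{lemma}

\begin{proof}
Let $L=16\log m$. The event $G$ that $W(\ba_i)\leq L$ for all $i$ fails with probability at most $2me^{-L/4}=2m^{-3}$. Fix a unit vector $\bv$, and put $X=W|\ba^*\bv|^2$ and $X'=X\mathbf{1}_{\{W\leq L\}}$. By H\"older's inequality with exponents $4,4,2$,
\[
\E\big[W^2|\ba^*\bv|^4e^{|\ba^*\bv|^2/8}\big]\leq K
\]
for an absolute constant $K\geq1$. With $\theta=\delta/(8KL)$ we have $\theta X'\leq|\ba^*\bv|^2/8$, so both $\E X^2$ and $\E[(X')^2e^{\theta X'}]$ are at most $K$. Apply \eqref{eq:low} to $X$ and \eqref{eq:up} to $X'$, with $\tau=\delta/2$. The two sample averages agree on $G$, and $\E X'\leq\E X$. Hence
\[
\PP\big(G\text{ and }|\bar X-\E X|\geq\delta/2\big)\leq2e^{-m\delta^2/(32KL)}=2e^{-cm/\log m}.
\]
A union bound over a $\frac14$-net shows that the lemma fails with probability at most $2m^{-3}+2\cdot9^{2n}e^{-cm/\log m}$. For large $c_0$, the condition $m\geq c_0n\log n$ makes $m/\log m$ exceed any prescribed multiple of $n+\log m$. The second term is then at most $m^{-3}$.
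\end{proof}

Apply Lemma~\ref{lem:cov} to $W=|\ba^*\bx|^2$, $W=\|\ba\|^2/n$ and $W=1$. The first mean is given by \eqref{eq:mom}. Averaging \eqref{eq:mom} over a basis shows that the second is $(1+\kappa/n)\bI$. Writing $\bS=\frac1m\sum_i\ba_i\ba_i^*$, we have with probability at least $1-9m^{-3}$
\begin{equation}\label{eq:three}
\|\bY-\bI-\kappa\bx\bx^*\|\leq\delta,\qquad
\Big\|\avg\|\ba_i\|^2\ba_i\ba_i^*\Big\|\leq4n,\qquad
\|\bS-\bI\|\leq\delta.
\end{equation}
Now $|B_i(\bu,\bv)|\leq|\ba_i^*\bu||\ba_i^*\bv|\leq\|\bu\|\|\ba_i\||\ba_i^*\bv|$. So the second bound gives \eqref{C}, and the first gives \eqref{B}:
\[
N(\bx,\bv)^2\leq\bv^*\bY\bv\leq(1+\kappa+\delta)\|\bv\|^2\leq1.42^2\kappa\|\bv\|^2.
\]

For the initialization, write $\bz_0=\lambda\bw$ with $\|\bw\|=1$, and adjust the phase so that $\bx^*\bw\geq0$. By \eqref{eq:three},
\[
1+\kappa(\bx^*\bw)^2+\delta\geq\bw^*\bY\bw\geq\bx^*\bY\bx\geq1+\kappa-\delta.
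\]
Thus $\bx^*\bw\geq(\bx^*\bw)^2\geq1-2\delta$ and $\|\bw-\bx\|^2\leq4\delta$. Also $\lambda^2=\bx^*\bS\bx/(\frac1n\operatorname{tr}\bS)$ is a ratio of two numbers in $[1-\delta,1+\delta]$, so $|\lambda-1|\leq3\delta$. Hence $\dist(\bz_0,\bx)\leq2\sqrt\delta+3\delta<\frac18$.

\subsection{Proof of the Lower Bound}
By homogeneity, it suffices to prove \eqref{A} on the set $T$ of pairs of unit vectors $(\bu,\bv)$ with $\bu^*\bv$ real. Let $\epsilon=\delta/(4\sqrt n)$. In the norm $\max(\|\bu\|,\|\bv\|)$, choose an $\epsilon$-net inside $T$ with at most $(1+2/\epsilon)^{4n}$ points.

At a net point $(\bu',\bv')$, the variable $B_i(\bu',\bv')^2$ has mean at least $\kappa/2$ by \eqref{eq:mom}. Its second moment is at most $\E|g_1|^8\leq105$ by Cauchy--Schwarz. So \eqref{eq:low} gives $N(\bu',\bv')^2\geq\kappa/2-\delta$ at all net points, except with probability at most
\[
(1+8\sqrt n/\delta)^{4n}e^{-cm}\leq m^{-3},
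\]
provided $m\geq c_0n\log n$ with $c_0$ large. Suppose that this event and \eqref{eq:three} both hold. Given $(\bu,\bv)\in T$, take a net point within distance $\epsilon$. The triangle inequality and \eqref{C} give
\[
N(\bu,\bv)\geq N(\bu',\bv')-N(\bu-\bu',\bv)-N(\bu',\bv-\bv')
\geq\sqrt{\kappa/2-\delta}-\delta\geq0.7\sqrt\kappa,
\]
which is \eqref{A}. The total failure probability is at most $10m^{-3}\leq m^{-2}$, and Lemma~\ref{lem:random} is proved.\qed

\end{document}
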